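\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pro}{\Upsilon}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}

\title{\bf An approximate ensemble controllability criterion for the bilinear
Schr\"odinger equation and application to a continuum of 3D molecules}
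\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a compact family of polar linear molecules, with different
rotational constants and coupling matrices, all driven by the same three
fields. We give an explicit necessary and sufficient condition under which one
arbitrarily small control steers every molecule close to its own target. The
approximation is in $L^2$ and uniform over the family. It holds for finitely
many orthonormal states at once, depending continuously on the molecule, and up
to one global phase per molecule. In general this phase cannot be prescribed.
If the couplings are isotropic and the fields are unconstrained, the same
conclusion holds in every positive time. The proof relies on an abstract
criterion for drifts with eigenspaces of arbitrarily large dimension.
\end{abstract}

\section{Introduction}

Orienting or aligning molecules by electric fields is a basic task of quantum
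control, and the rigid rotor is its standard model. Boscain, Caponigro and
Sigalotti \cite{BCS} proved that a polar linear molecule can be driven
approximately between any two rotational states by three orthogonal fields of
arbitrarily small intensity. Their controls are tuned to the transition
frequencies, and so depend on the exact values of the physical constants. In an
experiment these values are uncertain, the sample may contain several species,
and the fields vary from one point of the sample to another. One control should
then serve a whole continuum of systems. This is the problem of
\emph{ensemble controllability}.

In this paper we determine which compact families of linear molecules can be
controlled by a single small field. It turns out, in particular, that the
control in the theorem of \cite{BCS} can be chosen independently of the
rotational constant and of the dipole moment, as these range over any compact
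subsets of $(0,\infty)$, provided that states differing by a global phase are
identified.

\subsection{The model}

A molecule is described by a parameter
$\theta=(b,M)\in(0,\infty)\times\RR^{3\times3}$. Its wavefunction belongs to
$\HH=L^2(\mathbb S^2,\CC)$ and solves
\begin{equation}\label{eq:rotor}
i\frac{\partial\psi}{\partial t}(x,t)=-b\,\Delta\psi(x,t)
+\big(Mu(t)\cdot x\big)\,\psi(x,t),\qquad x\in\mathbb S^2\subset\RR^3 .
\end{equation}
Here $\Delta$ is the Laplace--Beltrami operator and $b$ is the rotational
constant. The matrix $M$ accounts for the dipole moment and for the intensities
and directions of the three fields at the position of the molecule. The control
$u=(u_1,u_2,u_3)$ is the same for all $\theta$. The system of \cite{BCS}
corresponds to $b=1$, $M=I$. For a control $u$ defined on $[0,T]$, we write
$\pro^u_\theta$ for the propagator from time $0$ to time $T$.

\subsection{The main results}

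Let $K\subset(0,\infty)\times\RR^{3\times3}$ be compact and nonempty. A
\emph{frame} of size $r$ is a continuous map $\Psi$ from $K$ to the orthonormal
$r$-tuples of $\HH$. We view $\Psi(\theta)$ as an isometry from $\CC^r$ into
$\HH$. Given two frames $\Psi^0,\Psi^1$ of the same size and $\eps>0$, we look
for a control $u$ and a continuous function $\gamma:K\to\RR$ such that
\begin{equation}\label{eq:goal}
\sup_{\theta\in K}\big\|\pro^u_\theta\Psi^0(\theta)
-e^{i\gamma(\theta)}\Psi^1(\theta)\big\|<\eps .
\end{equation}
The phase is common to the $r$ states, so all relative phases are controlled.

\begin{theorem}\label{thm:main}
Let $U=[0,\delta_1]\times[0,\delta_2]\times[0,\delta_3]$ with
$\delta_1,\delta_2,\delta_3>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $M$ is invertible for every $(b,M)\in K$, and
$(b,M)\mapsto(b,M^\top M)$ is injective on $K$.
\item[(b)] For all frames $\Psi^0,\Psi^1$ of the same size, every $\eps>0$ and
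every sufficiently large $T$, there exist a piecewise constant
$u:[0,T]\to U$ and a continuous $\gamma$ satisfying \eqref{eq:goal}.
\end{itemize}
If (a) holds and $b$ is constant on $K$, then \eqref{eq:goal} can be achieved
with $\gamma=0$ for some $T$.
\end{theorem}

The main theorem of \cite{BCS} is the case $K=\{(1,I)\}$, $r=1$. Condition (a)
holds for every compact set of pairs $(b,M)$ with $M$ symmetric and positive
definite, which allows seven independent parameters. Nothing is assumed about
the size, the regularity or the topology of the compact set $K$.

For isotropic couplings, small amplitude can be traded for small time.

\begin{theorem}\label{thm:fast}
Assume (a), and assume that $M^\top M$ is a multiple of the identity for every
$(b,M)\in K$. Then for all frames $\Psi^0,\Psi^1$ of the same size, every
$\eps>0$ and every $T>0$, there exist a piecewise constant $u:[0,T]\to\RR^3$
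and a continuous $\gamma$ satisfying \eqref{eq:goal}.
\end{theorem}

We do not know whether isotropy is needed here. The phase in
Theorem~\ref{thm:main}, on the other hand, is needed even for constant data.
Below, $Y^m_\ell$ denotes a normalized real spherical harmonic.

\begin{proposition}\label{prop:phase}
Let $0<b_0<b_1$, and let $U$ be as in Theorem~\ref{thm:main}. There is
$\eps_0>0$ such that every piecewise constant $U$-valued control, of any
duration, satisfies
$\sup_{b_0\le b\le b_1}\|\pro^u_{(b,I)}Y^0_0-Y^0_1\|\ge\eps_0$.
\end{proposition}

Two difficulties separate Theorem~\ref{thm:main} from the case of one molecule.
First, when $b$ fills an interval the free evolution is not recurrent, so the
dephasing between levels cannot be undone by waiting. Second, the ranges of the
transition frequencies $2b\ell$ overlap for large $\ell$, however short the
interval is. A transition can then no longer be selected by its frequency.

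Our remedy is the degeneracy of the spectrum. We move all relevant states into
a single eigenspace, where the drift is scalar. There we have unlimited time to
apply a $\theta$-dependent correction, generated by the Stark effect. To move a
state between two levels, we lift it with a chirped pulse, change its magnetic
quantum number, and lower it with the reversed pulse. For some molecules the
chirp stops in the middle of a resonance. Treating these molecules is the main
point in obtaining a uniform estimate.

The paper is organized as follows. Section~\ref{sec:frame} sets up the abstract
problem and reviews earlier work. Section~\ref{sec:abstract} proves the
abstract criterion, and Section~\ref{sec:tools} provides two tools for checking
it. Section~\ref{sec:mol} treats \eqref{eq:rotor} and proves the three
statements above.

\section{Abstract framework}\label{sec:frame}

\begin{definition}
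Let $K$ be a compact metric space, $(\phi_k)_{k\in\NN}$ a Hilbert basis of a
space $\HH$, and $U\subset\RR^p$ a set containing $0$. An \emph{ensemble} is a
family of equations
\begin{equation}\label{eq:abs}
\dot\psi=\big(A(\theta)+u_1B_1(\theta)+\dots+u_pB_p(\theta)\big)\psi,
\qquad u(t)\in U,\quad\theta\in K,
\end{equation}
such that
\begin{itemize}
\item[($\mathfrak A1$)] $A(\theta)$ is skew-adjoint and diagonal in the basis
$(\phi_k)$, and each diagonal entry is continuous in $\theta$;
\item[($\mathfrak A2$)] each $B_j(\theta)$ is bounded, skew-adjoint and norm
continuous in $\theta$.
\end{itemize}
\end{definition}

The propagator $\pro^u_\theta$ is strongly continuous in $\theta$, and
$\|\pro^u_\theta-\pro^v_\theta\|\le C\|u-v\|_{L^1}$ uniformly on $K$. We may
therefore work with piecewise continuous controls and replace them by piecewise
constant ones at the end. Frames are defined as in the introduction.

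\begin{definition}
The ensemble \eqref{eq:abs} is \emph{approximately controllable} if it has
property (b) of Theorem~\ref{thm:main}.
\end{definition}

\subsection{Short review of controllability results}

For one molecule, the result of \cite{BCS}, which also covers several states at
once, was extended in \cite{BCS14} to tracking in modulus and to Sobolev norms.
Symmetric and asymmetric tops are studied in \cite{BPS,Poz}. Small-time control
of phases was introduced in \cite{DN} and applied to the linear molecule in
\cite{CP}. Beauchard and Pozzoli \cite{BP1,BP2} obtained small-time global
approximate controllability for several equations. Parada \cite{Par} proved it
on compact normal homogeneous spaces, including spheres. All these results
concern a single system with known parameters.

The Lie-algebraic approach to ensembles is due to Li and Khaneja \cite{LK}; see
also \cite{BCR,ABS}. Chirped pulses were used in \cite{LSR} to permute the
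levels of finite ladders, and in \cite{RABS} to control ensembles of qubits
with one real input. Liang, Boscain and Sigalotti \cite{LBS} obtain transfers
between eigenstates of $n$-level ensembles with uncertain frequencies, under
the assumption that the range of the addressed frequency meets no other one.
Adiabatic transfers through conical intersections are studied in \cite{AuBS}.
The infinite-dimensional result closest to ours is that of Chambrion
\cite{Cha}, which is applied there to a planar molecule. It controls the moduli
of two coordinates, for a known drift and an uncertain coupling strength.

Several ingredients below are borrowed. Lifting a molecule by a chirp is the
principle of the optical centrifuge \cite{KWCI}. The combination of rotating
wave and adiabatic approximations is analysed in \cite{RABS,LBS}; we need a
version that remains valid when the pulse stops at a resonance. Storing states
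where the uncertain part of the dynamics is scalar is the idea of
decoherence-free subspaces \cite{LCW}. Inverting a drift by permuting its
eigenvectors is a form of dynamical decoupling \cite{VKL}, used for ensembles
of qubits in \cite{LK,RABS}. The sources of the small-time limits are indicated
in Section~\ref{sec:fast}.

\subsection{Notation}

For unit vectors we set $\dist(\psi,\chi)=\min_{|z|=1}\|\psi-z\chi\|$. This
pseudodistance is invariant under unitary maps, so errors add when controls are
concatenated. Spaces $C(K,\cdot)$ carry the supremum norm. All estimates are
uniform in $\theta\in K$.

\section{Main abstract controllability result for ensembles}\label{sec:abstract}

We call a permutation $\sigma$ of $\NN$ \emph{attainable} if, for every finite
$F\subset\NN$ and every $\zeta>0$, some control $u$ satisfies
\[
\dist(\pro^u_\theta\phi_k,\phi_{\sigma(k)})<\zeta
\qquad\text{for all }k\in F,\ \theta\in K .
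\]
Nothing is required of the phases. A product of attainable permutations is
attainable.

A space $\mathcal L$ spanned by finitely many of the $\phi_k$ is a
\emph{controllable block} if each $A(\theta)$ is scalar on $\mathcal L$ and if,
for all $X\in C(K,\su(\mathcal L))$ and $\zeta>0$, there are a control $u$ and
a continuous $\gamma:K\to\RR$ with
\begin{equation}\label{eq:block}
\big\|\pro^u_\theta|_{\mathcal L}-e^{i\gamma(\theta)}e^{X(\theta)}\big\|<\zeta
\qquad\text{for all }\theta\in K .
\end{equation}

\begin{theorem}[Abstract ensemble controllability result]\label{thm:abs}
If every finitely supported permutation is attainable and there are
controllable blocks of arbitrarily large dimension, then \eqref{eq:abs} is
approximately controllable.
\end{theorem}

For the proof, fix two frames $\Psi^0,\Psi^1$ of the same size.

\subsection{First step: reduction to finitely many levels}

Let $\pi_n$ be the orthogonal projection onto $\spann\{\phi_1,\dots,\phi_n\}$.
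For any frame $\Psi$, compactness gives $\pi_n\Psi\to\Psi$ uniformly. Hence,
for large $n$, the map $\pi_n\Psi(\Psi^*\pi_n\Psi)^{-1/2}$ is a frame uniformly
close to $\Psi$. We may thus assume that $\pi_n\Psi^j=\Psi^j$ for $j=0,1$.

\subsection{Second step: entering and leaving a block}

Take a controllable block $\mathcal L$ of dimension at least $2n$. Choose
finitely supported permutations $\sigma_0,\sigma_1$ such that the $2n$ vectors
$\phi_{\sigma_j(k)}$, $j=0,1$, $k\le n$, are distinct and belong to
$\mathcal L$. For $\zeta\in(0,1)$ there are controls $u^0,u^1$ and numbers
$z^j_k(\theta)$ of modulus one with
\[
\|\pro^{u^0}_\theta\phi_k-z^0_k(\theta)\phi_{\sigma_0(k)}\|<\zeta,\qquad
\|\pro^{u^1}_\theta\phi_{\sigma_1(k)}-z^1_k(\theta)\phi_k\|<\zeta,
\qquad k\le n .
\]
The best choice of $z^j_k$ is a nonvanishing scalar product divided by its
modulus, so it is continuous in $\theta$. Define
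$V_0\phi_k=z^0_k\phi_{\sigma_0(k)}$ and
$V_1\phi_k=\overline{z^1_k}\phi_{\sigma_1(k)}$ for $k\le n$. Then
$\Xi^j=V_j\Psi^j$, $j=0,1$, are frames in $\mathcal L$ with orthogonal ranges,
and
\[
\|\pro^{u^0}_\theta\Psi^0-\Xi^0\|\le\sqrt n\,\zeta,\qquad
\|\pro^{u^1}_\theta\Xi^1-\Psi^1\|\le\sqrt n\,\zeta .
\]

\subsection{Third step: control inside the block}

Set $X=\frac\pi2\big(\Xi^1(\Xi^0)^*-\Xi^0(\Xi^1)^*\big)$. Because the ranges
are orthogonal, $X\in C(K,\su(\mathcal L))$, $X\Xi^0=\frac\pi2\Xi^1$ and
$X\Xi^1=-\frac\pi2\Xi^0$. Therefore $e^X\Xi^0=\Xi^1$. Let $u$ satisfy
\eqref{eq:block}. Apply $u^0$, then $u$, then the zero control for any length
of time, and finally $u^1$. The zero control only multiplies $\mathcal L$ by a
phase that is continuous in $\theta$. The left-hand side of \eqref{eq:goal} is
then at most $(2\sqrt n+1)\zeta$, where $\gamma$ is the phase in
\eqref{eq:block} plus the phase gained while waiting. This proves
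Theorem~\ref{thm:abs}. \qed

\section{Tools for checking the criterion}\label{sec:tools}

\subsection{Lie algebras of continuous maps}

We use Kaplansky's Stone--Weierstrass theorem \cite{Kap},
\cite[\S11.1]{Dix}. Let $\mathcal B$ be a $C^*$-algebra whose irreducible
representations are finite-dimensional, and let $\mathcal A$ be a
$C^*$-subalgebra. If the irreducible representations of $\mathcal B$ remain
irreducible on $\mathcal A$, and inequivalent ones remain inequivalent, then
$\mathcal A=\mathcal B$.

\begin{lemma}\label{lem:SW}
Let $\mathfrak s=\bigoplus_{\ell=1}^N\su(n_\ell)$, $2\le n_1<\dots<n_N$, with
the Hilbert--Schmidt product. Let $\mathfrak g$ be a closed Lie subalgebra of
$C(K,\mathfrak s)$ containing an element none of whose components vanishes at
any point. Assume that, for each $\ell$,
\begin{itemize}
\item[(i)] $\{X_\ell(\theta)\mid X\in\mathfrak g\}=\su(n_\ell)$ for every
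$\theta$;
\item[(ii)] the functions $\theta\mapsto\|\ad X_\ell(\theta)\|$,
$X\in\mathfrak g$, separate the points of $K$.
\end{itemize}
Then $\mathfrak g=C(K,\mathfrak s)$.
\end{lemma}

\begin{proof}
Let $\mathcal B=\bigoplus_\ell C(K,\operatorname{End}\mathfrak{sl}(n_\ell,\CC))$.
The elements $\ad X$, $X\in\mathfrak g$, are skew-adjoint, so the closed
algebra $\mathcal A$ that they generate is a $C^*$-subalgebra. The irreducible
representations of $\mathcal B$ are the evaluations at the pairs
$(\ell,\theta)$. They are irreducible on $\mathcal A$, by (i) and the
simplicity of $\mathfrak{sl}(n_\ell,\CC)$. They are inequivalent on
$\mathcal A$, by dimension if the indices $\ell$ differ and by (ii) otherwise.
Hence $\mathcal A=\mathcal B$, and the closed space $\mathfrak g+i\mathfrak g$
is invariant under $\mathcal B$. An element with nowhere vanishing components
is sent to any element of $C(K,\mathfrak s+i\mathfrak s)$ by continuous fields
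of operators of rank at most one. So
$\mathfrak g+i\mathfrak g=C(K,\mathfrak s+i\mathfrak s)$, and we take
skew-adjoint parts.
\end{proof}

\subsection{Chirped pulses stopped at an arbitrary frequency}

Let $(\phi_k)_{0\le k<d}$, $2\le d\le\infty$, be an orthonormal basis. A
\emph{ladder} consists of real symmetric matrices $H_0=\operatorname{diag}(E_k)$,
$H_1=(h_{jk})$ and $H_2=(h'_{jk})$, with entries continuous in $\theta\in K$,
such that:
\begin{itemize}
\item $H_1$ and $H_2$ are bounded, $h_{jk}=0$ for $|j-k|>1$, $h'_{jk}=0$ for
$|j-k|>2$, and $h_{k-1,k}>0$;
\item the gaps $\omega_k=E_k-E_{k-1}$ satisfy $0<\omega_1<\omega_2<\cdots$, and
$\min_K\omega_k\to\infty$ if $d=\infty$.
\end{itemize}
Given a final frequency $\Omega>0$, a number $R\ge1$ and an amplitude
$\alpha\in(0,1)$, set
\begin{equation}\label{eq:pulse}
T=\frac{\Omega R}{\alpha^2},\qquad
\varphi(t)=\frac{\alpha^2}{2R}(t^2-T^2),\qquad f(t)=2+2\cos\varphi(t).
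\end{equation}
The frequency $\omega(t)=\dot\varphi(t)$ grows from $0$ to $\Omega$ on $[0,T]$.
Let $\Gamma$ be the propagator on $[0,T]$ of
\begin{equation}\label{eq:ladder}
i\dot\psi=(H_0+\alpha fH_1+\alpha^2f^2H_2)\psi .
\end{equation}
For $1\le k<d$ define $\beta_k\in(0,\pi)$ and $\chi_k$ by
\[
\cot\beta_k=\frac{\omega_k-\Omega+2\alpha(h_{kk}-h_{k-1,k-1})}{2\alpha h_{k-1,k}},
\qquad
\chi_k=\cos\tfrac{\beta_k}2\,\phi_{k-1}-\sin\tfrac{\beta_k}2\,\phi_k .
\]

\begin{lemma}\label{lem:chirp}
Fix $\Omega,\zeta>0$. For every sufficiently large $R$, and then every
sufficiently small $\alpha$, the following hold for all $\theta\in K$:
\begin{itemize}
\item[(i)] $\dist(\Gamma\phi_k,\phi_{k-1})<\zeta$ if $k\ge1$ and
$\max_K\omega_k<\Omega$;
\item[(ii)] $\dist(\Gamma\phi_0,\chi_k)<\zeta$ if $k$ minimizes
$|\omega_k(\theta)-\Omega|$.
\end{itemize}
In particular, if $d<\infty$ and $\Omega>\max_K\omega_{d-1}$, then $\Gamma$
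permutes the basis cyclically, up to phases and to an arbitrarily small error.
\end{lemma}

\begin{proof}
Only finitely many gaps come within distance $1$ of $[0,\Omega]$, and the
matrices are banded. The argument therefore involves a finite set of indices,
independent of $\theta$. Fix $\rho_0\in(0,1)$ such that $\omega_1\ge3\rho_0$
and $\omega_{k+1}-\omega_k\ge3\rho_0$ on $K$ for these indices. For
$0<\rho<\rho_0$ the windows
\[
I_k=\{t\in[0,T]\mid|\omega(t)-\omega_k|\le\rho\}
\]
are disjoint and have length at most $2\rho R/\alpha^2$. Put
$I_0=I_d=\emptyset$. Let $\psi$ be a solution of norm one, with coordinates
$\psi_k$.

\smallskip\noindent\emph{First step: away from the resonances.}
We claim that $|\psi_k|^2$ varies by $O(\sqrt\alpha)$ on any interval
$I\subset[0,T]$ whose interior avoids $I_k\cup I_{k+1}$. In this step the
constants may depend on $R$ and $\rho$. In particular $\alpha^2|I|=O(1)$.

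Write $f=\sum_{|q|\le1}f_qe^{iq\varphi}$, with $f_0=2$ and $f_{\pm1}=1$. Set
$Z^p_{jl}=e^{ip\varphi}\overline{\psi_j}\psi_l$ and
$\nu^p_{jl}=E_j-E_l+p\,\omega(t)$. Equation \eqref{eq:ladder} gives
\begin{equation}\label{eq:Z}
\nu^p_{jl}Z^p_{jl}=-i\dot Z^p_{jl}
+\alpha\sum_{n,q}f_q\big(h_{ln}Z^{p+q}_{jn}-h_{jn}Z^{p+q}_{nl}\big)+O(\alpha^2).
\end{equation}
If $g=O(1)$ and $\dot g=O(\alpha^2)$, it follows that
\begin{equation}\label{eq:osc}
\alpha^2\int_IgZ^p_{jl}\,dt=O(\sqrt\alpha)
\qquad\text{unless $j=l$ and $p=0$.}
\end{equation}
Indeed, the set where $|\nu^p_{jl}|<\sqrt\alpha$ is empty for small $\alpha$ if
$p=0$, and is an interval of length $O(\alpha^{-3/2})$ otherwise. On the rest
of $I$ we substitute $Z^p_{jl}=(-i\dot Z^p_{jl}+O(\alpha))/\nu^p_{jl}$ and
integrate by parts. There $g/\nu^p_{jl}$ is $O(\alpha^{-1/2})$ and has
derivative $O(\alpha)$, which proves \eqref{eq:osc}.

Now
\[
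\frac d{dt}|\psi_k|^2=2\operatorname{Im}\sum_{l\ne k}
\big(\alpha fh_{kl}+\alpha^2f^2h'_{kl}\big)Z^0_{kl}.
\]
The terms of order $\alpha^2$ are covered by \eqref{eq:osc}. The others are
real multiples of $\alpha\operatorname{Im}Z^p_{kl}$ with $l=k\pm1$ and
$|p|\le1$, and for these $|\nu^p_{kl}|\ge\rho$ on $I$. Substitute \eqref{eq:Z}
in them. After integration by parts, the derivative and the remainder
contribute $O(\alpha)$. What is left is a sum of imaginary parts of integrals
as in \eqref{eq:osc}, with real $g$. The terms excluded in \eqref{eq:osc} have
zero imaginary part, because $Z^0_{jj}$ is real. The claim follows.

\smallskip\noindent\emph{Second step: reduction to two levels in a window.}
From now on $C$ is independent of $R,\rho,\alpha$. Let $y_j=e^{iE_jt}\psi_j$,
so that $|\dot y_j|\le C\alpha$. On $I_k$ the vector $y=(y_{k-1},y_k)$
satisfies
\[
i\dot y=\alpha\begin{pmatrix}
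2h_{k-1,k-1}&h_{k-1,k}\,e^{i(\varphi-\omega_kt)}\\
h_{k-1,k}\,e^{-i(\varphi-\omega_kt)}&2h_{kk}\end{pmatrix}y+\mathsf r .
\]
Up to $C\alpha^2$, the entries of $\mathsf r$ are sums of terms
$\alpha c\,e^{i\Theta}y_j$, with $c$ a bounded constant,
$|\dot\Theta|\ge\rho_0$ and $|\ddot\Theta|\le\alpha^2$. The propagator of the
system without $\mathsf r$ is unitary and has derivative at most $C\alpha$.
Duhamel's formula and one integration by parts show that dropping $\mathsf r$
changes $y$ on $I_k$ by at most $C(\alpha+\alpha^2|I_k|)\le C(\alpha+2\rho R)$.

\smallskip\noindent\emph{Third step: adiabatic passage.}
Drop $\mathsf r$ and set
$z=(y_{k-1},e^{i(\varphi-\omega_kt)}y_k)$, which corresponds to
$e^{iE_{k-1}t}(\psi_{k-1},e^{i\varphi}\psi_k)$. Write $h=h_{k-1,k}$. Up to a
scalar, the Hamiltonian for $z$ is
\[
\begin{pmatrix}-D/2&\alpha h\\ \alpha h&D/2\end{pmatrix},\qquad
D(t)=\omega_k-\omega(t)+2\alpha(h_{kk}-h_{k-1,k-1}).
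\]
Define the increasing function $\beta(t)\in(0,\pi)$ by
$\cot\beta=D/(2\alpha h)$. The eigenvectors are
$\xi_-=(\cos\frac\beta2,-\sin\frac\beta2)$ and
$\xi_+=(\sin\frac\beta2,\cos\frac\beta2)$, and the eigenvalues differ by
$g=2\alpha h/\sin\beta$. After removal of the dynamical phases, the coordinates
$a_\pm$ of $z$ in this basis satisfy
\[
\dot a_\pm=\pm\tfrac12\dot\beta\,e^{\pm i\int g}\,a_\mp,
\qquad\text{where}\qquad \frac{\dot\beta}g=\frac{\sin^3\beta}{4Rh^2}.
\]
The supremum and the total variation of $\dot\beta/g$ are at most $C/R$, and
$\int|\dot a_\pm|\le\pi/2$. Integrating by parts, we find that $a_\pm$ vary by
at most $C/R$ on $I_k$.

\smallskip\noindent\emph{Fourth step: conclusion.}
Choose $R$ large. Then choose $\rho$ so that $\rho R$ is small and
$\rho<\Omega-\max_K\omega_k$ for the indices in (i). Finally let $\alpha$ be
small. All the errors above are then as small as we wish, and their number is
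bounded. Moreover, as $\alpha\to0$, we have $\beta\to0$ when
$\omega\le\omega_k-\rho$ and $\beta\to\pi$ when $\omega\ge\omega_k+\rho$. So a
complete crossing of $I_k$ exchanges $\phi_{k-1}$ and $\phi_k$. This statement
and the following ones hold up to phases and small errors.

In case (i), the solution starting from $\phi_k$ stays there until $I_k$, by
the first step. It then moves to $\phi_{k-1}$, and stays there because
$I_{k-1}$ and $I_k$ have both been passed.

The solution starting from $\phi_0$ climbs one level in each completed window.
Let $k$ be as in (ii). If $T\in I_k$, the solution enters $I_k$ along $\xi_-$
and follows $\xi_-$ until time $T$. Since $\varphi(T)=0$ and
$\beta(T)=\beta_k$, it ends at $\chi_k$. Otherwise $T$ lies in no window. The
solution then ends at $\phi_{k-1}$ if $\omega_k>\Omega$, and at $\phi_k$ if
$\omega_k<\Omega$. In both cases this vector is close to $\pm\chi_k$.
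\end{proof}

\section{3D molecules}\label{sec:mol}

We return to \eqref{eq:rotor}, with $U$ as in Theorem~\ref{thm:main}. Up to
Section~\ref{sec:result} we assume (a) and check the hypotheses of
Theorem~\ref{thm:abs}.

The Gram--Schmidt process applied to $Me_3,Me_1,Me_2$ gives a continuous
factorization $M=O\tilde M$. Here $O$ is orthogonal, and $\tilde M$ is upper
triangular with positive diagonal in the ordered basis $(e_3,e_1,e_2)$. The
unitary map $\psi\mapsto\psi\circ O$ replaces $M$ by $\tilde M$ and sends
frames to frames. By (a), the map $(b,M)\mapsto(b,\tilde M)$ is a homeomorphism
onto its image. We may thus assume that $M=\tilde M$ on $K$. Then
$Me_3=\mu e_3$ with $\mu=\mu(\theta)>0$. Note that a matrix of this triangular
form is determined by $M^\top M$.

\subsection{Matrix representations}

Let $\HH_\ell$ be the eigenspace of $-\Delta$ for $\lambda_\ell=\ell(\ell+1)$,
and let $\Pi_\ell$ be the projection onto it. Our basis consists of the
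\emph{real} spherical harmonics $Y^m_\ell$, $|m|\le\ell$. They depend on the
azimuth $\vartheta$ through $\cos m\vartheta$ if $m\ge0$ and through
$\sin|m|\vartheta$ if $m<0$. With the usual signs,
\begin{equation}\label{eq:x3}
x_3Y^m_\ell=c_{\ell,m}Y^m_{\ell-1}+c_{\ell+1,m}Y^m_{\ell+1},\qquad
c_{\ell,m}=\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}} .
\end{equation}
Let $J=-ix\times\nabla$ be the angular momentum, $J_a=a\cdot J$ and
$J_\pm=J_1\pm iJ_2$. In the standard eigenbasis $|m\rangle$ of $J_3$ on
$\HH_\ell$ one has
\begin{equation}\label{eq:Jpm}
J_\pm|m\rangle=\sqrt{\lambda_\ell-m(m\pm1)}\;|m\pm1\rangle .
\end{equation}
For $a\in\RR^3$, the operator
\[
Q_\ell(a)=J_a^2|_{\HH_\ell}-\tfrac13\lambda_\ell|a|^2
\]
is real, symmetric and traceless. Let $V$ be multiplication by $a\cdot x$. By
\eqref{eq:x3} and rotation invariance, for $\ell\ge1$,
\begin{equation}\label{eq:VV}
\Pi_\ell V\Pi_{\ell-1}V\Pi_\ell
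=\frac{\ell|a|^2}{3(2\ell+1)}-\frac{Q_\ell(a)}{4\ell^2-1},\qquad
\Pi_\ell V\Pi_{\ell+1}V\Pi_\ell
=\frac{(\ell+1)|a|^2}{3(2\ell+1)}-\frac{Q_\ell(a)}{4(\ell+1)^2-1}.
\end{equation}

\subsection{Second-order averaging}

Let $\mathcal C=[0,\infty)^3$ and $\nu=\min_Kb$. We use the two nonnegative
profiles $g^0(t)=1$ and $g^1(t)=1+\cos\nu t$. For $\ell\ge1$ and $j=0,1$, set
\[
\eta^j_\ell=\frac1{2b\ell}+j\,\frac{b\ell}{4b^2\ell^2-\nu^2},\qquad
\kappa^j_\ell(b)=\frac{\eta^j_\ell}{4\ell^2-1}
-\frac{\eta^j_{\ell+1}}{4(\ell+1)^2-1}.
\]
We have $b\eta^j_\ell=\frac1{2\ell}+\frac j2\sum_{n\ge0}(\nu/b)^{2n}(2\ell)^{-2n-1}$.
Hence $b\kappa^0_\ell$ is a positive constant, and $b\kappa^1_\ell$ is a power
series in $(\nu/b)^2$ with positive coefficients. In particular,
\begin{equation}\label{eq:ratio}
b\mapsto\kappa^1_\ell(b)/\kappa^0_\ell(b)
\quad\text{is strictly decreasing on }[\nu,\infty).
\end{equation}

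Fix $N\ge1$ and let $\mathfrak s=\bigoplus_{\ell=1}^N\su(\HH_\ell)$. For
$v\in\mathcal C$ define $X^j_v\in C(K,\mathfrak s)$ by
\[
X^j_v(\theta)=\big(i\kappa^j_\ell(b)\,Q_\ell(Mv)\big)_{1\le\ell\le N}.
\]
Let $\cS_0$ be the closed subsemigroup of $C(K,\prod_{\ell=1}^NSU(\HH_\ell))$
generated by the maps $e^{sX^0_v}$, $s\ge0$, $v\in\mathcal C$. Let $\cS_1$ be
the one generated by these maps together with the $e^{sX^1_v}$.

\begin{lemma}\label{lem:stark}
Let $W\in\cS_1$ and $\zeta>0$, and put $W_0=1$. There are a $U$-valued control
$u$, of some duration $T$, and continuous real functions $\gamma_\ell$ such
that
\[
\big\|\pro^u_\theta|_{\HH_\ell}-e^{i\gamma_\ell(\theta)}W_\ell(\theta)\big\|<\zeta,
\qquad0\le\ell\le N,\quad\theta\in K .
\]
If $W\in\cS_0$, one can take $\gamma_\ell=-b\lambda_\ell T$ for
$1\le\ell\le N$. In both cases $T$ can be any sufficiently large number.
\end{lemma}

\begin{proof}
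The last assertion follows by appending the zero control. By concatenation and
density it suffices to treat $W=e^{sX^j_v}$. Write
$g=g^j=\sum_\xi g_\xi e^{i\xi t}$, with $\xi\in\{0,\pm\nu\}$, and take
$u=\alpha g(t)v$ on $[0,s/\alpha^2]$. This control is $U$-valued for small
$\alpha$. Let $a=Mv$, let $V$ be as in \eqref{eq:VV}, and put
$H=-b(\Delta+\lambda_\ell)$. The operator $H$ equals $-2b\ell$ on
$\HH_{\ell-1}$ and $2b(\ell+1)$ on $\HH_{\ell+1}$. So we can define, on
$\HH_\ell$,
\[
F_1(t)=-\sum_\xi g_\xi e^{i\xi t}(H+\xi)^{-1}V,\qquad
G=-\sum_\xi|g_\xi|^2\,\Pi_\ell V(H+\xi)^{-1}V .
\]
Then $i\dot F_1=HF_1+gV$, and $G$ is the mean value of $\Pi_\ell gVF_1$. The
equation $i\dot F_2=HF_2+gVF_1-G$ is solved by a trigonometric polynomial.
Indeed, its source has range in $\HH_{\ell-2}\oplus\HH_\ell\oplus\HH_{\ell+2}$
and frequencies of size at most $2\nu$. Its component in $\HH_\ell$ has mean
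zero, and $|H|\ge6b>2\nu$ on $\HH_{\ell\pm2}$.

For a unit vector $\psi\in\HH_\ell$, the function
$e^{-ib\lambda_\ell t}(1+\alpha F_1+\alpha^2F_2)e^{-i\alpha^2tG}\psi$ therefore
solves \eqref{eq:rotor} up to $O(\alpha^3)$. With $T=s/\alpha^2$, Duhamel's
formula gives
\[
\pro^u_\theta|_{\HH_\ell}=e^{-ib\lambda_\ell T}e^{-isG}+O(\alpha).
\]
For $\ell=0$, $G$ is a real number. For $\ell\ge1$, we pair $\xi$ with $-\xi$
and use \eqref{eq:VV} to get
\[
G=\frac{\ell\eta^j_\ell-(\ell+1)\eta^j_{\ell+1}}{3(2\ell+1)}\,|a|^2
-\kappa^j_\ell\,Q_\ell(a).
\]
The scalar term is continuous in $\theta$, and it vanishes for $j=0$.
\end{proof}

\subsection{Reversing the averaged dynamics}

The generators $X^j_v$ are quadratic in the field, so their sign cannot be
changed directly.

\begin{lemma}\label{lem:group}
The semigroups $\cS_0$ and $\cS_1$ are groups.
\end{lemma}

\begin{proof}
It suffices to invert each generator. Fix $v\in\mathcal C\setminus\{0\}$ and
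complete it to a basis $v,v',v''$ of $\RR^3$ contained in $\mathcal C$. In this
proof only, we use orthonormal axes, continuous in $\theta$, in which
\[
Mv=(0,0,n),\qquad Mv'=(p,0,q),\qquad Mv''=(p',r,q'),\qquad n,p,r>0 .
\]
The operators $J_k$ and the harmonics refer to these axes. We construct
elements of $\cS_0$ that permute the $Y^m_\ell$ in each $\HH_\ell$, up to
phases and to an arbitrarily small uniform error. By the Trotter formula,
$\cS_0$ contains the propagator of $\dot W=(\Lambda X^0_v+X^0_{w(t)})W$ for
every $\Lambda\ge0$ and every continuous $\mathcal C$-valued function $w$. Let
$f$ be as in \eqref{eq:pulse}.

\smallskip\noindent\emph{Two cycles.}
Take $\Lambda=0$ and $w=v+\alpha fv'$. Up to a scalar, the complex conjugate of
$W_\ell$ evolves with the Hamiltonian
\[
\kappa^0_\ell\Big(n^2J_3^2+\alpha fn\big(p(J_1J_3+J_3J_1)+2qJ_3^2\big)
+\alpha^2f^2(pJ_1+qJ_3)^2\Big).
\]
This operator commutes with the reflection $x_2\mapsto-x_2$. It thus preserves
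the spans of $(Y^0_\ell,\dots,Y^\ell_\ell)$ and of
$(Y^{-1}_\ell,\dots,Y^{-\ell}_\ell)$. By \eqref{eq:Jpm}, the only entries of
$J_1J_3+J_3J_1$ are those between $|m\rangle$ and $|m+1\rangle$, and they equal
$\frac12(2m+1)\sqrt{\lambda_\ell-m(m+1)}\ne0$. The gaps of $J_3^2$ increase
with $|m|$. After changing signs of basis vectors, each of the two spans is
therefore a ladder, or has dimension one. Apply Lemma~\ref{lem:chirp} with
$\Omega$ above all the gaps. For all $\ell\le N$ at once, we obtain the product
of a cycle on $\{0,\dots,\ell\}$ and a cycle on $\{-1,\dots,-\ell\}$.

\smallskip\noindent\emph{A transposition.}
Take $w=v'+\alpha fv''$, put $a=Mw$, and let $\Lambda\to\infty$ with the pulse
fixed. The matrix $e^{t\Lambda X^0_v}$ is diagonal. In the equation for
$e^{-t\Lambda X^0_v}W$, the entries between different eigenspaces of $J_3^2$
oscillate at frequencies of order $\Lambda$. An integration by parts shows that
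deleting them causes an error $O(1/\Lambda)$. By \eqref{eq:Jpm}, the
compression of $J_a^2$ to $\spann\{Y^m_\ell,Y^{-m}_\ell\}$ is scalar for
$|m|\ne1$. In the basis $(Y^1_\ell,Y^{-1}_\ell)$ it is a scalar minus
\[
\frac{\lambda_\ell}2\begin{pmatrix}a_1^2&a_1a_2\\a_1a_2&a_2^2\end{pmatrix},
\qquad a_1=p+\alpha fp',\quad a_2=\alpha fr .
\]
On this plane we thus have, up to a scalar, a ladder with $\phi_0=Y^{-1}_\ell$,
$\phi_1=Y^1_\ell$, $\omega_1=\kappa^0_\ell\lambda_\ell p^2/2$ and
$h_{01}=\kappa^0_\ell\lambda_\ell pr/2$. Lemma~\ref{lem:chirp} gives the
transposition of $m=1$ and $m=-1$, again for all $\ell\le N$ at once.

\smallskip\noindent\emph{Conclusion.}
The transposition joins the two cycles into one. So for each $\zeta>0$ there is
$P\in\cS_0$ such that every $P_\ell(\theta)$ is $\zeta$-close to a unitary
matrix acting on the basis, up to phases, as a cycle of length $2\ell+1$. The
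same holds for $DP$, where $D=e^{sX^j_v}$, because $D$ is diagonal. A cycle of
odd length is an even permutation, so such a matrix $\tilde P$ satisfies
$\tilde P^{2\ell+1}=(\det\tilde P)I$. Since $\det(DP)_\ell=1$, we get
$(DP)^k=I+O(\zeta)$ for $k=\prod_{\ell\le N}(2\ell+1)$. Hence
$P(DP)^{k-1}\in\cS_j$ tends to $D^{-1}$ as $\zeta\to0$.
\end{proof}

\subsection{Bracket relations and control inside the eigenspaces}

\begin{proposition}\label{prop:blocks}
For every $X\in C(K,\mathfrak s)$ one has $e^X\in\cS_1$. If $X$ is a continuous
function of $b^{-1/2}M$, and in particular if $X$ is constant, then
$e^X\in\cS_0$.
\end{proposition}

\begin{proof}
By the product and commutator formulas, the set
\[
\mathfrak g_j=\{X\in C(K,\mathfrak s)\mid e^{tX}\in\cS_j\text{ for all }t\in\RR\}
\]
is a closed Lie algebra. By Lemma~\ref{lem:group}, $X^0_v\in\mathfrak g_0$ and
$X^0_v,X^1_v\in\mathfrak g_1$. For $v\ne0$ no component of $X^0_v$ vanishes. We
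check the other two hypotheses of Lemma~\ref{lem:SW}.

Fix $\ell$ and $\theta$, and let $\mathfrak h$ be the complex Lie algebra
generated by the $Q_\ell(Mv)$, $v\in\mathcal C$. Since $M\mathcal C$ has
nonempty interior, $\mathfrak h$ is also generated by all the $Q_\ell(a)$,
$a\in\RR^3$. It is thus invariant under rotations. By polarization it contains
$J_+^2$ and $J_3J_++J_+J_3$. The relation
\[
[J_3J_++J_+J_3,\,J_+^k]=2kJ_+^{k+1}
\]
shows that it contains $J_+^k$ for all $k\ge2$. By the Clebsch--Gordan rule,
$\mathfrak{sl}(\HH_\ell)=\mathcal V_1\oplus\dots\oplus\mathcal V_{2\ell}$,
where $\mathcal V_k$ is irreducible under rotations with highest weight vector
$J_+^k$. Hence $\mathfrak h+\mathcal V_1=\mathfrak{sl}(\HH_\ell)$. Rotation
invariance means that $\mathcal V_1=\spann\{J_1,J_2,J_3\}$ normalizes
$\mathfrak h$. So $\mathfrak h$ is a nonzero ideal, and equals
$\mathfrak{sl}(\HH_\ell)$. This proves (i) for both algebras.

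For (ii), note that $\|\ad(X^j_v)_\ell\|=\ell^2\kappa^j_\ell(b)|Mv|^2$. For
$j=0$ these numbers determine $M^\top M/b$, hence $b^{-1/2}M$ by our
normalization. Together with the numbers for $j=1$ they also determine $b$, by
\eqref{eq:ratio}. Lemma~\ref{lem:SW} gives $\mathfrak g_1=C(K,\mathfrak s)$.
For the second assertion, apply the lemma on the compact set
$\{b^{-1/2}M\mid(b,M)\in K\}$ to the closed Lie algebra generated by the
$X^0_v$.
\end{proof}

By Lemma~\ref{lem:stark} and Proposition~\ref{prop:blocks}, every $\HH_\ell$,
$\ell\ge1$, is a controllable block.

\subsection{Exchanging states of different eigenspaces}

\begin{proposition}\label{prop:perm}
Every finitely supported permutation of the harmonics $Y^m_\ell$ is attainable.
\end{proposition}

\begin{proof}
A rotation by $\pi/2$ in the plane of two harmonics of the same degree has the
form $e^X$ with $X\in\mathfrak s$ constant. Since $N$ is arbitrary,
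Proposition~\ref{prop:blocks} and Lemma~\ref{lem:stark} show that
transpositions inside an eigenspace are attainable. It remains to attain, for
each $k\ge0$, the transposition of $Y^k_k$ and $Y^{k+1}_{k+1}$. Fix $n\ge k+1$
and $\zeta>0$. We realize this transposition on the harmonics of degree at most
$n$, with an error at most $6\zeta$. Let $\tau$ be the permutation of
$\mathbb Z$ that exchanges $k$ and $k+1$.

The control has three parts: the chirp $u^\uparrow(t)=\alpha f(t)e_3$, a
control $w$, and the reversed chirp $u^\downarrow(t)=u^\uparrow(T-t)$. We
choose $\Omega$, $w$, $R$ and $\alpha$ in this order.

By \eqref{eq:x3}, under $u^\uparrow$ each family $(Y^m_\ell)_{\ell\ge|m|}$ is a
ladder. Its gaps are $2b\ell$ and its couplings are $\mu c_{\ell,m}$, for
$\ell>|m|$. The diagonal of $H_1$ vanishes and $H_2=0$. Let $L=L(\theta)$ be an
integer nearest to $\Omega/(2b)$. Since $c_{L,m}\to1/2$ as $L\to\infty$, we can
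fix $\Omega$ so large that
\begin{equation}\label{eq:Omega}
L\ge n+2,\qquad|\log(c_{L,k}/c_{L,k+1})|<\zeta\qquad\text{on }K .
\end{equation}

Let $N=\max_KL$. Let $W_\ell$ be the identity for $\ell\le n$. For
$n<\ell\le N$, let $W_\ell$ send $Y^k_\ell$ to $Y^{k+1}_\ell$ and
$Y^{k+1}_\ell$ to $-Y^k_\ell$, and fix the other harmonics. Then $W\in\cS_0$.
Let $w$ be the control given by Lemma~\ref{lem:stark}, with a duration $T_w$
such that $\Omega T_w\in2\pi\mathbb Z$.

Put $D=2bL-\Omega$. For $|m|\le n$, define $\beta^m\in(0,\pi)$ and $\chi^m$ by
\[
\cot\beta^m=\frac D{2\alpha\mu c_{L,m}},\qquad
\chi^m=\cos\tfrac{\beta^m}2\,Y^m_{L-1}-\sin\tfrac{\beta^m}2\,Y^m_L .
\]
By Lemma~\ref{lem:chirp} we can choose $R$, and then $\alpha$, so that
\begin{equation}\label{eq:up}
\dist(\pro^{u^\uparrow}_\theta Y^m_\ell,Y^m_{\ell-1})<\zeta\quad(|m|<\ell\le n),
\qquad
\dist(\pro^{u^\uparrow}_\theta Y^m_{|m|},\chi^m)<\zeta\quad(|m|\le n).
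\end{equation}
We also require $4\alpha\le\delta_3$ and $2\alpha T_w\max_K\mu<\zeta$.

The control $w$ fixes each harmonic of degree less than $n$, up to a phase and
an error $\zeta$. Up to a phase and an error $2\zeta$, it sends $\chi^m$ to
\[
\cos\tfrac{\beta^m}2\,Y^{\tau(m)}_{L-1}
-e^{-iDT_w}\sin\tfrac{\beta^m}2\,Y^{\tau(m)}_L .
\]
Here we used $\gamma_L-\gamma_{L-1}=-2bLT_w$ and $\Omega T_w\in2\pi\mathbb Z$.
The factor $e^{-iDT_w}$ is harmless, because both components are appreciable
only when $D$ is of order $\alpha$. Precisely, replacing it by $1$ moves the
vector, for $\dist$, by at most
\[
|D|T_w\min\big(\cos\tfrac{\beta^m}2,\sin\tfrac{\beta^m}2\big)
\le|D|T_w\sin\beta^m\le2\alpha\mu T_w<\zeta .
\]
Next, if $\cot\beta=D/(2\alpha\mu c)$, then
$\partial\beta/\partial\log c=\sin\beta\cos\beta$. So \eqref{eq:Omega} gives
$|\beta^m-\beta^{\tau(m)}|<\zeta$, whatever the values of $D$ and $\alpha$.
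Altogether,
\begin{equation}\label{eq:mid}
\dist(\pro^w_\theta\chi^m,\chi^{\tau(m)})<4\zeta .
\end{equation}

Finally, if $\psi(t)$ solves \eqref{eq:rotor} with control $u^\uparrow$, then
$\overline{\psi(T-t)}$ solves it with control $u^\downarrow$. For real unit
vectors $\phi,\chi$ this gives
$\dist(\pro^{u^\downarrow}_\theta\chi,\phi)=\dist(\pro^{u^\uparrow}_\theta\phi,\chi)$.
Combine this with \eqref{eq:up} and \eqref{eq:mid}. Up to phases and an error
$6\zeta$, the three controls together fix $Y^m_\ell$ for $|m|<\ell\le n$, and
send $Y^m_{|m|}$ to $Y^{\tau(m)}_{|\tau(m)|}$ for $|m|\le n$.
\end{proof}

\subsection{Controllability result}\label{sec:result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a), the spaces $\HH_\ell$, $\ell\ge1$, are controllable blocks and
Proposition~\ref{prop:perm} holds. Theorem~\ref{thm:abs} gives (b). If moreover
$b$ is constant, then every $X\in C(K,\mathfrak s)$ is a continuous function of
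$b^{-1/2}M$, so $e^X\in\cS_0$. The phase in the proof of
Theorem~\ref{thm:abs} is then $-b\lambda_\ell t$, where $t$ is the total time
spent in the block $\HH_\ell$. A suitable waiting time makes it a multiple of
$2\pi$.

Conversely, suppose that some $M$ is singular. The reflection in a plane
containing the range of $M$ commutes with $\pro^u_\theta$. An even state then
cannot approach an odd one, and (b) fails. Suppose next that two distinct
points $\theta=(b,M)$ and $\theta'=(b,M')$ of $K$ satisfy
$M^\top M=M'^\top M'$. Then $M'=OM$ with $O$ orthogonal. Since $Y^0_0$ is
constant,
$\langle Y^0_0,\pro^u_\theta Y^0_0\rangle=\langle Y^0_0,\pro^u_{\theta'}Y^0_0\rangle$
for all $u$. So (b) fails for $\Psi^0=Y^0_0$ and
$\Psi^1=(\cos s)Y^0_0+(\sin s)Y^0_1$, where $s\in C(K,\RR)$ satisfies
$s(\theta)=0$ and $s(\theta')=\pi/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Fix a control on $[0,T]$ and let
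$F(b)=\langle Y^0_1,\pro^u_{(b,I)}Y^0_0\rangle$, the scalar product being
linear in its second argument. The operator $ib\Delta$ is dissipative for
$\operatorname{Im}b\le0$. By the Dyson series, $F$ extends continuously to this
half-plane and is holomorphic inside. By dissipativity, $|F|\le1$. If
$|1-F|\le\eps$ on $[b_0,b_1]$, the two-constants theorem gives
\begin{equation}\label{eq:two}
|1-F(-i)|\le2^{1-s}\eps^s,
\end{equation}
where $s>0$ is the harmonic measure of $[b_0,b_1]$ seen from $-i$.

For $b=-i$ the equation reads $\dot\psi=\Delta\psi-i(u\cdot x)\psi$. The
function $y=\langle Y^0_1,\psi\rangle$ satisfies $y(0)=0$, $y(T)=F(-i)$ and
$|\dot y|\le C:=2+\max_{u\in U}|u|$. Hence
$\int_0^T|y|^2\ge|F(-i)|^3/(3C)$. Also
$\frac d{dt}\|\psi\|^2=-2\|\nabla\psi\|^2\le-4|y|^2$. Therefore
\[
|F(-i)|^2+\frac4{3C}|F(-i)|^3\le1 .
\]
This contradicts \eqref{eq:two} when $\eps$ is below a threshold that depends
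only on $b_0$, $b_1$ and $U$.
\end{proof}

\subsection{Controllability in small time}\label{sec:fast}

We now prove Theorem~\ref{thm:fast}. After the normalization made at the start
of this section, $M=\mu I$ with $\mu>0$.

Consider the strongly continuous maps from $K$ to the unitary group of $\HH$.
We say that $W_n\to W$ if $\sup_K\|(W_n-W)\psi\|\to0$ for every $\psi$. This
convergence is metrizable, is uniform on compact sets of vectors, and is
compatible with products. For $t\ge0$, let $\cR_t$ be the intersection over
$t'>t$ of the closures of
\[
\{e^{i\gamma}\pro^u\mid\gamma\in C(K,\RR),\
u\text{ piecewise constant, $\RR^3$-valued, of duration at most }t'\}.
\]
These sets are closed, $\cR_s\cR_t\subset\cR_{s+t}$, and a limit of elements of
$\cR_{t_n}$ with $t_n\to0$ lies in $\cR_0$.

\begin{proposition}\label{prop:fast}
For every piecewise constant control $u$, one has $\pro^u\in\cR_0$.
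\end{proposition}

The first two steps of the proof are uniform versions of limits from
\cite{DN,CP} and \cite{BP2}; for the change of sign in the first step see also
\cite{Par}. The polynomial approximation in the third step follows \cite{LK}.
The fourth step is an analogue on the sphere of the acceleration by dilations
used in \cite{BP1}.

\begin{proof}
We use two facts about skew-adjoint differential operators of order at most
two, with smooth coefficients depending continuously on $\theta$.

(D) Suppose that $e^{tA}$ is bounded on $H^2$, uniformly for $t\in[0,1]$ and
$\theta\in K$, and that $\sup_K\|A_\tau-A\|_{H^2\to L^2}\to0$. Then
$e^{A_\tau}\to e^A$, by Duhamel's formula.

(T) If $A=\sum_jA_j$ is elliptic of order two, then
$(\prod_je^{A_j/n})^n\to e^A$. Indeed, $\prod_je^{A_j/n}-e^{A/n}$ is
$O(n^{-2})$ from $H^4$ to $L^2$, and $e^{tA}$ is uniformly bounded on $H^4$ by
ellipticity. One concludes by telescoping.

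\smallskip\noindent\emph{First step: phases.}
For $a\in\RR^3$, let $x_a=a\cdot x$ and $\cT_a=\nabla x_a\cdot\nabla-x_a$,
where $\nabla$ is the gradient on the sphere. The control $-a/\tau$ on
$[0,\tau]$ and (D) show that $e^{i\mu x_a}\in\cR_0$. Since
$\Delta x_a=-2x_a$, it follows that, for $s\in\RR$ and $\tau>0$,
\begin{equation}\label{eq:conj}
e^{-is\mu x_a}e^{i\tau b\Delta}e^{is\mu x_a}
=\exp\big(i\tau b\Delta-2\tau sb\mu\,\cT_a-i\tau s^2b\mu^2|\nabla x_a|^2\big)
\in\cR_\tau .
\end{equation}
Taking $s=\tau^{-1/2}$ and $\tau\to0$ gives
$e^{-ib\mu^2|\nabla x_a|^2}\in\cR_0$. If $a,a',a''$ are orthogonal and have the
same length, then
$|\nabla x_a|^2+|\nabla x_{a'}|^2+|\nabla x_{a''}|^2=2|a|^2$. Hence
$e^{ib\mu^2|\nabla x_a|^2}\in\cR_0$ as well, for every $a$.

\smallskip\noindent\emph{Second step: conformal flows.}
By (T) we can now cancel the last term in \eqref{eq:conj}, so that
$\exp(i\tau b\Delta-2\tau sb\mu\,\cT_a)\in\cR_\tau$. Taking $s=-1/(2\tau)$ and
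using (D), we get $e^{b\mu\cT_a}\in\cR_0$.

\smallskip\noindent\emph{Third step: removing the parameter.}
Let $\cT_j=\cT_{e_j}$ and $L_{jk}=x_j\partial_k-x_k\partial_j$. For distinct
$j,k,l$, direct computation gives
\begin{equation}\label{eq:lorentz}
[\cT_j,\cT_k]=L_{jk},\quad[\cT_j,L_{jk}]=\cT_k,\quad[\cT_j,L_{kl}]=0,\quad
\sum_{j<k}L_{jk}^2=\Delta,\quad\sum_j\cT_j^2=\Delta-1 .
\end{equation}
These six operators span the Lie algebra $\mathfrak m$ of the M\"obius group of
the sphere. This group acts unitarily and strongly continuously on $\HH$, by
composition followed by multiplication by the square root of the Jacobian. By
the product and commutator formulas in this finite-dimensional group, the
$X\in C(K,\mathfrak m)$ such that $e^{tX}\in\cR_0$ for all real $t$ form a
closed Lie algebra. It contains $b\mu\cT_k$. Since
$[\cT_j,[\cT_j,\cT_k]]=\cT_k$, it contains $(b\mu)^{2n+1}\cT_k$ for all
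$n\ge0$. Odd polynomials approximate the constant $1$ uniformly on compact
subsets of $(0,\infty)$. Therefore $e^{r\cT_k}\in\cR_0$ for all $r\in\RR$.

\smallskip\noindent\emph{Fourth step: accelerating the drift.}
By \eqref{eq:lorentz},
$e^{r\cT_j}L_{jk}e^{-r\cT_j}=(\cosh r)L_{jk}+(\sinh r)\cT_k$, and consequently
\[
\frac16\sum_{j=1}^3\sum_\pm e^{\pm r\cT_j}\Delta e^{\mp r\cT_j}
=\Big(1+\frac43\sinh^2r\Big)\Delta-\frac23\sinh^2r .
\]
Each map $e^{\pm r\cT_j}e^{itb\Delta}e^{\mp r\cT_j}$ belongs to $\cR_t$. By
(T), so does $\exp\big(itb(1+\frac43\sinh^2r)\Delta\big)$. Rescaling $t$ and
letting $r\to\infty$, we obtain $e^{itb\Delta}\in\cR_0$ for all $t\ge0$. A last
application of (T) gives $\exp(it(b\Delta-\mu x_a))\in\cR_0$ for all $a$, and
$\pro^u$ is a product of such maps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\Xi$ be a constant frame, of the same size as $\Psi^0$, with range in one
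eigenspace $\HH_\ell$. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:fast}, there are two controls of duration at most $T/2$
that steer $\Psi^0$ to $\Xi$ and $\Xi$ to $\Psi^1$, each up to a continuous
phase and an error less than $\eps/2$. Insert the zero control between them so
that the total duration is $T$. This only multiplies $\Xi$ by a phase that is
continuous in $\theta$, and \eqref{eq:goal} follows.
\end{proof}

\end{document}
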